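# Piecemeal Induction and a Single Coin

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mayo-Wilson (2011) showed that two causal theories can disagree about a direct causal link and yet be indistinguishable by every study that leaves even one variable unmeasured. I prove this theorem directly from the definitions, using one toss of a fair coin. The proof examines no paths and has no case analysis. It uses neither the theory of d-separation nor the Verma-Pearl characterization of Markov equivalence. The same coin yields his two companion theorems, on the direction of causal links and on the comparison of series of studies; the second needs a small correction. Finally, I give explicit, strictly positive distributions, faithful to the two rival theories, that agree on every proper subset of the variables.

## 1 Introduction

A large causal theory is usually assembled from studies that each record a few of its variables. Danks (2005) and Tillman, Danks, and Glymour (2008) showed that much can be learned this way. Mayo-Wilson (2011) found a limit. His main result, Theorem 2, says that on any set of two or more variables there are theories with different adjacencies that only a study of the whole set can separate.

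The work in proving such a result lies in showing that a theory does *not* entail various independencies. Mayo-Wilson's printed argument is a sketch. He lets one variable influence another through each of the remaining $n-2$, and he compares this theory with one that also has a direct link. For $n\geq 4$, both theories entail $\binom{n-2}{2}2^{n-4}$ independencies between the intermediate variables. A full proof must check that the theories agree on these and on every other constraint that omits a variable. His theorem on the direction of links uses a second construction.[1]

The simplest earlier route that I know comes from work on the number of tests needed in causal discovery. Zhang, Shiragur, and Uhler (2024, Section 3.1) observe that deleting a suitable edge from a complete graph changes the outcome of just one independence test. Franquesa Monés, Zhang, and Uhler (2026) develop the same idea. Both papers, whose aims are more general, reason about active paths. That reasoning becomes a statement about probability through the d-separation theorem, which says that a graph entails a conditional independence exactly when the conditioning set blocks every path between the variables (Geiger and Pearl, 1988). The distributions that violate the unentailed independencies are constructed inside the proof of that theorem.

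I also use complete graphs with one edge removed. My contribution is the verification: a one-paragraph lemma writes down the violating distribution, and it replaces both the path analysis and the d-separation theorem. Distributions made from copies of a coin are a familiar tool in the logic of conditional independence (see Geiger and Pearl, 1993). The point here is that a single rule for choosing the copies proves all three of Mayo-Wilson's theorems.

Section 2 recalls the framework and states the lemma. Section 3 explains how the theorems follow. The Appendix contains the definitions and complete proofs, none of which relies on a cited result.

[1] Two sequels treat the extent of the underdetermination (Mayo-Wilson, 2014) and the effect of experiments and parametric assumptions (Mayo-Wilson, 2019). I have not examined their proofs.

## 2 What a Causal Theory Entails

A *causal theory* is a directed acyclic graph whose vertices are variables and whose arrows run from direct causes to their effects. Two standard principles connect it with probability:

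- **Causal Markov Condition (CMC):** Conditioning on a variable's direct causes makes it independent of the remaining variables that it does not affect.
- **Causal Faithfulness Condition (CFC):** The only conditional independencies that hold are those that follow from the CMC.

Write $(x\perp y\mid T)$ for the constraint that $x$ and $y$ are independent given the set $T$. Under the two principles, a theory predicts such a constraint exactly when the CMC entails it. To show that a constraint is not entailed, one needs only a distribution that obeys the CMC and violates the constraint. That distribution is a logical counterexample, so it need not be faithful or realistic.

Consider an agricultural example. Suppose that rainfall affects temperature, and that both affect weed growth and crop yield. Weeds and yield are then the only two variables not joined by an arrow, and the CMC makes a single demand:

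$$(\textit{Weeds}\perp \textit{Yield}\mid \textit{Rainfall},\ \textit{Temperature}).$$

Does it follow that weeds and yield are independent given rainfall alone? Hold rainfall constant, and let one coin toss decide whether temperature, weeds, and yield are all high or all low. Given rainfall, weeds and yield are perfectly correlated. But anyone who also learns the temperature knows how the coin fell, and no uncertainty remains. So the CMC holds and the proposed constraint fails.

In general, one gives the coin to the two variables of the proposed constraint and to any of the original conditioning variables that it does not condition on. This proves:

**Lemma 1** *If $(a\perp b\mid S)$ entails $(x\perp y\mid T)$, then $S\subseteq T$ and $\{a,b\}=\{x,y\}$.*

In particular, every consequence of a single constraint mentions all the variables of that constraint.

## 3 Piecemeal Underdetermination

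Now add an arrow from weeds to yield. In the resulting theory every two variables are joined, so the CMC demands nothing. The original theory demands one constraint, which mentions all four variables. By Lemma 1, it entails no constraint on three or fewer. Hence the theories are indistinguishable unless all four are measured together.

Nothing here depends on the number four. Let $V$ be any set of at least two variables. I keep Mayo-Wilson's numbering for the next three results.

**Theorem 2 (Mayo-Wilson)** *Some two theories over $V$ have different adjacencies and are distinguished by a series of studies exactly when one of the studies measures all of $V$.*

For the direction of links, keep weeds and yield unjoined, but make temperature their common effect instead of their common cause. The CMC now demands that weeds and yield be independent given rainfall alone. The original theory does not entail this, so the two theories differ. By Lemma 1, however, neither entails any constraint within a study that lacks weeds, yield, or rainfall.

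**Theorem 3 (Mayo-Wilson)** *Let $V$ have at least three members, and suppose that, for some $v\in V$, no study includes all the variables other than $v$. Then the studies fail to distinguish some two theories that have the same adjacencies but different unshielded colliders.*

The single constraint can also be placed on any chosen set of two or more variables. This produces two theories that only a study containing that set can separate. Call one series of studies *as strong as* another if it distinguishes every pair of theories that the other does.

**Theorem 4 (Mayo-Wilson, corrected)** *A series $\mathcal U$ is as strong as a series $\mathcal U'$ exactly when each study in $\mathcal U'$ with at least two variables is contained in a study in $\mathcal U$. Hence two equally strong series without redundant studies are identical.*[2]

[2] The original statement lacks the words "with at least two variables." They are needed: the series $\{\{a\}\}$ and $\{\{b\}\}$ are equally strong, since neither tests any constraint.

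These theorems concern independence constraints, but a study also estimates numerical probabilities. One might hope that the numbers would always separate the two theories of Theorem 2. A short, separate calculation shows that they need not.

**Theorem 5** *For finitely many binary variables, the two theories in Theorem 2 can be given strictly positive distributions, each satisfying the CMC and CFC for its own theory, that have the same marginal on every proper subset of $V$.*[3]

[3] The proof adds a parity term, the classical device behind Bernstein's example of pairwise but not mutually independent events. I include the result for its explicit proof and claim no priority for the statement, whose subject is close to that of Mayo-Wilson (2019).

## 4 Conclusion

All three of Mayo-Wilson's theorems come from two facts. Any one independence constraint can be the entire Markov condition of a causal theory, and no constraint entails another that omits one of its variables. The first fact can be read off a graph, and the second takes one coin.

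The argument concerns the worst case, and its graphs are very dense. It does not say how much piecemeal measurement loses when the true theory is known to be sparse. There several constraints may jointly entail what none entails alone, and Lemma 1 no longer suffices.

## 5 Appendix

Let $V$ be a set of variables, not necessarily finite. Each has at least two possible values, two of which I label $0$ and $1$. A **constraint** is a statement $(x\perp y\mid T)$ with $x\neq y$ and $T\subseteq V\setminus\{x,y\}$. It **mentions** the members of $T\cup\{x,y\}$. One constraint **entails** another if every joint distribution satisfying the first satisfies the second.

A distribution is **Markov** to a directed acyclic graph $G$ on $V$ if each variable is independent of its remaining non-descendants given its parents. Let $\mathrm{CIC}_G$ be the set of constraints that hold in all such distributions. A Markov distribution is **faithful** if it satisfies no other constraint. Thus $\mathrm{CIC}_G$ is also the set of constraints of any Markov and faithful distribution, which is how Mayo-Wilson introduces it.

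For $\mathcal U\subseteq 2^V$, let $\mathrm{CIC}^{\mathcal U}_G$ consist of those members of $\mathrm{CIC}_G$ whose variables all lie in a single $U\in\mathcal U$.

**Definition 1** *Write $G\equiv G'$ if $\mathrm{CIC}_G=\mathrm{CIC}_{G'}$, and $G\equiv_{\mathcal U}G'$ if $\mathrm{CIC}^{\mathcal U}_G=\mathrm{CIC}^{\mathcal U}_{G'}$.*

**Lemma 1** *If $(a\perp b\mid S)$ entails $(x\perp y\mid T)$, then $S\subseteq T$ and $\{a,b\}=\{x,y\}$.*

**Proof:** Toss one fair coin with faces $0$ and $1$. Give its value to every variable in
$$C=\{x,y\}\cup(S\setminus T),$$
and set all other variables to $0$. The members of $T$ are constant, while $x$ and $y$ are equal and nonconstant, so $(x\perp y\mid T)$ fails. By hypothesis, $(a\perp b\mid S)$ fails too. A constant is independent of everything, so $a,b\in C$. Conditioning on a member of $C$ makes every variable constant, so $S\cap C=\emptyset$. Hence $S\setminus T=\emptyset$, and $\{a,b\}=C=\{x,y\}$. □

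**Definition 2** *Given a constraint $(a\perp b\mid S)$, order $V$ linearly with $S$ first, then $a$, then $b$, then the rest. Let $K$ have an arrow from each variable to every later one. Let $G(a,b\mid S)$ be $K$ without the arrow $a\to b$.*

The Markov condition is vacuous at a vertex adjacent to all others, since each of them is its parent or its child. So every distribution is Markov to $K$. Any constraint $(x\perp y\mid T)$ fails when $x$ and $y$ copy a coin and the rest are $0$, so $\mathrm{CIC}_K=\emptyset$.

In $G=G(a,b\mid S)$, the condition is likewise vacuous except at $a$ and $b$. Each of these has parent set $S$, and its only remaining non-descendant is the other. So being Markov to $G$ just means satisfying $(a\perp b\mid S)$. Thus $\mathrm{CIC}_G$ contains this constraint, and by Lemma 1 each of its members mentions all of $S\cup\{a,b\}$. Therefore
$$G(a,b\mid S)\equiv_{\mathcal U}K\quad\Longleftrightarrow\quad\text{no member of }\mathcal U\text{ contains }S\cup\{a,b\}.\tag{$*$}$$

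**Theorem 2** *Let $|V|\geq2$. There are graphs $G\not\equiv G'$ on $V$, with different adjacencies, such that for every $\mathcal U\subseteq2^V$, $G\equiv_{\mathcal U}G'$ if and only if $V\notin\mathcal U$.*

**Proof:** Choose distinct $a,b\in V$, and put $S=V\setminus\{a,b\}$, $G=G(a,b\mid S)$, and $G'=K$. Only $G'$ joins $a$ and $b$, and only $G$ entails $(a\perp b\mid S)$. The last claim is $(*)$. □

This completes the proof of the main theorem. For the next one, recall that an **unshielded collider** is a configuration $a\to v\leftarrow b$ with $a$ and $b$ nonadjacent.

**Theorem 3** *Let $|V|\geq3$ and $v\in V$, and suppose that neither $V$ nor $V\setminus\{v\}$ belongs to $\mathcal U$. Then there are graphs $G,G'$ with the same adjacencies such that $G\equiv_{\mathcal U}G'$, $G\not\equiv G'$, and $G$ has an unshielded collider that $G'$ lacks.*

**Proof:** Choose distinct $a,b\in V\setminus\{v\}$, and put $S=V\setminus\{a,b,v\}$, $G=G(a,b\mid S)$, and $G'=G(a,b\mid S\cup\{v\})$. Each graph joins every pair except $a,b$. The first contains $a\to v\leftarrow b$, and the second contains $a\leftarrow v\to b$. No member of $\mathcal U$ contains $V\setminus\{v\}$, so $(*)$ gives $\mathrm{CIC}^{\mathcal U}_G=\mathrm{CIC}^{\mathcal U}_{G'}=\emptyset$. Finally, $G$ entails $(a\perp b\mid S)$, and by Lemma 1, $G'$ does not. □

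**Definition 3** *$\mathcal U$ is **as strong as** $\mathcal U'$ if $G\equiv_{\mathcal U}G'$ always implies $G\equiv_{\mathcal U'}G'$. It is **non-redundant** if deleting any one of its members changes the relation $\equiv_{\mathcal U}$.*

**Theorem 4** *$\mathcal U$ is as strong as $\mathcal U'$ if and only if every $U'\in\mathcal U'$ with $|U'|\geq2$ is contained in a member of $\mathcal U$. If both are non-redundant and each is as strong as the other, then $\mathcal U=\mathcal U'$.*

**Proof:** Every constraint mentions at least two variables. So if the containment condition holds, any constraint lying within a member of $\mathcal U'$ lies within a member of $\mathcal U$, and $\equiv_{\mathcal U}$ implies $\equiv_{\mathcal U'}$. If the condition fails at $U'$, choose distinct $a,b\in U'$. By $(*)$, the graphs $G(a,b\mid U'\setminus\{a,b\})$ and $K$ are distinguished by $\mathcal U'$ but not by $\mathcal U$.

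It follows that each member of a non-redundant family has at least two elements and lies in no other member. Under the hypotheses of the second claim, each $U\in\mathcal U$ therefore satisfies $U\subseteq U'\subseteq U''$ for some $U'\in\mathcal U'$ and $U''\in\mathcal U$. This forces $U=U''$, so $U=U'\in\mathcal U'$. The reverse inclusion is symmetric. □

**Theorem 5** *Let $V$ be a finite set of $n\geq2$ binary variables, let $a,b\in V$ be distinct, and put $S=V\setminus\{a,b\}$. There are strictly positive distributions $p$ and $p'$, Markov and faithful to $G(a,b\mid S)$ and $K$ respectively, whose marginals agree on every proper subset of $V$.*

**Proof:** Define weights $w$ on $\{0,1\}^V$ as follows. The all-ones assignment has weight $4$. The two assignments whose only zero is at $a$ or at $b$ have weight $2$. All others have weight $1$. Put
$$w'(z)=w(z)+\tfrac12(-1)^{\text{number of zeros in }z}.$$
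Both weightings are positive, and the added term cancels on summing over any one variable. So normalizing gives distributions $p$ and $p'$ with the same proper marginals.

For fixed values of $S$, the table of $w$ over $a,b$ is $\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$ or $\left(\begin{smallmatrix}1&2\\2&4\end{smallmatrix}\right)$. Both have rank one, so $p$ satisfies $(a\perp b\mid S)$ and is Markov to $G(a,b\mid S)$. Like every distribution, $p'$ is Markov to $K$.

For faithfulness, take any constraint $(x\perp y\mid T)$. Let $m_{ij}$ be the total $w$-weight of the $k=2^{n-2-|T|}$ assignments with $x=i$, $y=j$, and all of $T$ equal to $1$. The constraint can hold only if this table has determinant zero. We have $m_{00}=k$ and $m_{11}\geq k+3$. Also, $m_{01}$ is $k+1$ if $x\in\{a,b\}$ and $k$ otherwise, and similarly for $m_{10}$ and $y$. Hence
$$m_{00}m_{11}-m_{01}m_{10}\ \geq\ k(k+3)-(k+1)^2\ =\ k-1\ \geq\ 0.$$
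Equality throughout requires $\{x,y\}=\{a,b\}$ and $k=1$, and then $T=S$. So $p$ is faithful.

Now replace $w$ by $w'$. If $k>1$, the table is unchanged. If $k=1$, its diagonal entries rise by $\frac12$ and its other entries fall by $\frac12$ while remaining positive. In either event its determinant is positive. So $p'$ satisfies no constraint and is faithful to $K$. □
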